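# Optimal Coresets and Sketches for Trajectory Scan Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

In the full model of trajectory scan statistics, a region counts a trajectory once if it meets it anywhere. We determine, up to polylogarithmic factors, how far a set of trajectories with $k$ vertices each can be compressed while the fraction meeting each region is preserved to within $\varepsilon$. We treat halfplanes, disks and rectangles, for trajectories given by waypoints or by their actual segments. For waypoints and disks, the optimal coreset has $\tilde\Theta(\min\{k^{1/3}\varepsilon^{-4/3},\varepsilon^{-2}\})$ trajectories, and the optimal summary of any kind has $\tilde\Theta(k\varepsilon^{-4/3})$ bits. In every case the bounds are tight in $k$ and $\varepsilon$ simultaneously. The main step is a reduction of the full model for disks to instances of the point model whose total cost is that of about $k$ point sets.

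## 1 Introduction

A spatial scan statistic [10] looks for a region in which a recorded population differs from a baseline population. Matheny, Xie and Phillips [14] extended it from points to trajectories. Two of their models reduce to point sets. The third, the *full model*, does not reduce in this way, because a trajectory must be counted once however often it visits a region. The same count is the cardinality of a trajectory range query in a database [8], and the answer to a colored range counting query [9].

Scanning at scale begins by replacing the data with a small summary that preserves all these counts. For points, the best summaries are well understood. Random sampling needs $\varepsilon^{-2}$ points, whereas about $\varepsilon^{-4/3}$ well-chosen points suffice for halfplanes and disks, and about $\varepsilon^{-1}$ for rectangles [19].

For trajectories, [14] shows that a random sample of size $O(\varepsilon^{-2}\log k)$ suffices, and that the VC-dimension is unbounded without a bound on $k$. This leaves a basic question. When can one do better than random sampling, and by how much?

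**Our Contributions.** We answer this question for all three shapes studied in [14]. Table 1 gives the answer.

| Trajectories | Shapes | Coreset (trajectories) | Sketch (bits) |
|---|---|---|---|
| waypoint or polygonal | halfplanes | $\min\{k^{1/3}\varepsilon^{-4/3},\ \varepsilon^{-2}\}$ | $k\varepsilon^{-4/3}$ |
| waypoint | disks | $\min\{k^{1/3}\varepsilon^{-4/3},\ \varepsilon^{-2}\}$ | $k\varepsilon^{-4/3}$ |
| waypoint | rectangles | $\min\{k\varepsilon^{-1},\ \varepsilon^{-2}\}$ | $\min\{k^{3/2}\varepsilon^{-1},\ k\varepsilon^{-2}\}$ |
| polygonal | disks or rectangles | $\min\{k^{2/3}\varepsilon^{-4/3},\ \varepsilon^{-2}\}$ | $\min\{k^{4/3}\varepsilon^{-4/3},\ k\varepsilon^{-2}\}$ |

*Table 1: Optimal worst-case sizes, up to polylogarithmic factors.*

On waypoints, disks cost no more than halfplanes, although they have one more parameter. Rectangles are the cheapest shape for points, but their coresets lose all advantage over sampling at $k\approx1/\varepsilon$. For disks this happens only at $k\approx1/\varepsilon^2$. The polygonal bounds involve no spatial approximation, and they show that keeping the segments has a polynomial price.

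All upper bounds come from low-rank approximations of the matrix recording which shapes meet which trajectories. Section 3 develops rules for combining such approximations, and Section 4 supplies the geometry. Section 5 turns low rank into coresets and sketches. Section 6 proves the lower bounds.

## 2 Preliminaries and Overview

**Trajectory models.** A *waypoint trajectory* is a nonempty set of at most $k$ points in the plane. This is the simplified representation scanned in [14].

A *polygonal trajectory* is a nonempty plane straight-line graph with at most $k$ vertices. The main example is a polyline whose self-crossings are counted as vertices. Different trajectories may cross arbitrarily.

**Range spaces.** A *shape* is a closed halfplane, disk or axis-parallel rectangle, from one fixed family. Let $T$ be a multiset of $m$ trajectories. Its *hit matrix* has entry $M(C,t)=1$ if shape $C$ meets trajectory $t$, and $0$ otherwise. Put
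$$f_T(C)=\frac1m\sum_{t\in T}M(C,t),\qquad \lambda=\log_2(4mk).$$

By Warren's theorem [21], $n\ge2$ polynomials of bounded degree in $O(1)$ variables have $n^{O(1)}$ sign patterns. Hence $m$ trajectories give $2^{O(\lambda)}$ distinct rows, and $q\ge2$ shapes give $q^{O(k)}$ distinct columns. The VC-dimension is therefore $O(\log 2k)$, as in [14]. So a random sample of $O(\varepsilon^{-2}\log 2k)$ trajectories preserves $f_T$ to within $\varepsilon$, with constant probability [11].

**General position.** Given finitely many shapes and trajectories, enlarge each shape slightly. The hit matrix is then unchanged by small perturbations of the shapes and vertices, which we make freely.

A halfplane meets a trajectory exactly when it contains a vertex. On a finite point set, a halfplane can be replaced by a large disk. Thus halfplanes, in both models, are a special case of disks on waypoints.

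**Statistical discrepancy.** We study two kinds of summary.

**Definition 2.1.** An *$\varepsilon$-coreset* of $T$ is a multiset $S$ of members of $T$ with $|f_S(C)-f_T(C)|\le\varepsilon$ for every shape $C$. An *$\varepsilon$-sketch* is a bit string from which a fixed decoder recovers every $f_T(C)$ to within $\varepsilon$. For sketches, all vertices lie in the grid $\{0,\dots,U\}^2$.

Summaries of the recorded set $T_r$ and the baseline $T$ preserve both arguments of a scan statistic $\phi(f_{T_r}(C),f_T(C))$. For example, if $\phi(r,b)=|r-b|$, the best shape for the summaries is within $4\varepsilon$ of optimal.

**Theorem 2.1.** *In each case of Table 1, every $T$ has an $\varepsilon$-coreset and an $\varepsilon$-sketch of the listed sizes, up to factors $\log^{O(1)}(k/\varepsilon)$ and $\log^{O(1)}(kU/\varepsilon)$ respectively.*

*Conversely, for $k\ge8$ and $\varepsilon$ below an absolute constant, the listed sizes are necessary up to constant factors. The coreset lower bounds allow arbitrary real weights. The sketch lower bounds hold once $U$ exceeds a fixed polynomial in $k/\varepsilon$.*

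**Low rank.** Let $M$ be a matrix with finite row set $X$ and $m$ columns. Define $\mathrm{rk}_\delta(M)$ as the least $D$ such that, for every distribution $\mu$ on $X$, some matrix $\tilde M$ of rank at most $D$ satisfies
$$\sum_{x\in X}\mu(x)\,\frac1m\sum_t\bigl(M(x,t)-\tilde M(x,t)\bigr)^2\le\delta .$$

**Theorem 2.2.** *For every hit matrix $M$ and every $\delta>0$,*
$$\mathrm{rk}_\delta(M)\le\lambda^{O(1)}\cdot\begin{cases}k/\delta^2&\text{for disks on waypoint trajectories,}\\ k^2/\delta&\text{for rectangles on waypoint trajectories,}\\ k^2/\delta^2&\text{for disks or rectangles on polygonal trajectories.}\end{cases}$$

**Remaining challenges.** The first case is the hardest. Counting rows gives only $\delta^{-3}$, since a disk has three parameters. For points one counts columns instead and obtains $\delta^{-2}$, but a trajectory has $2k$ parameters. We will split the space of disks into cells in which most trajectories act as at most four points, while keeping the total cost linear in $k$.

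## 3 Low-Rank Approximation

A $0/1$ matrix has *width $\kappa$* if it and all its submatrices satisfy $\mathrm{rk}_\delta\le\kappa/\delta^2$ for all $\delta>0$. Only $\delta<1$ needs checking. An all-ones matrix has width $1$, and setting columns to zero preserves width.

A *block* of width $\kappa$ is a matrix that vanishes outside some set $A\times B$ of entries and equals there, up to one overall sign, a $0/1$ matrix of width $\kappa$. A family of blocks on $A_i\times B_i$ has *cost* $\sum_i|B_i|^2/m^2$. It has *overlap* $h$ if every row lies in at most $h$ of the sets $A_i$.

**Lemma 3.1.** *If $M$ is a sum of blocks of width $\kappa$, with cost $\Lambda$ and overlap $h$, then $\mathrm{rk}_\delta(M)\le\kappa\Lambda h^4/\delta^2$.*

*Proof.* Approximate block $i$ to error $\delta_i=\delta m/(h^2|B_i|)$ under $\mu$ conditioned on $A_i$. Use the zero matrix if $\mu(A_i)=0$ or $B_i$ is empty. The ranks sum to at most $\sum_i\kappa/\delta_i^2=\kappa\Lambda h^4/\delta^2$. By Cauchy–Schwarz, the total error is at most
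$$h\sum_i\mu(A_i)\frac{|B_i|}{m}\delta_i=\frac\delta h\sum_i\mu(A_i)\le\delta.\qquad\square$$

All our decompositions apply equally to submatrices, so Lemma 3.1 will give bounds on width. The basic block is the point model.

**Lemma 3.2.** *If the rows are disks and each column is a point or a line, the intersection matrix has width $O(\lambda^2)$.*

*Proof.* Draw $r=\lceil3\lambda/\delta\rceil$ disks from $\mu$. With positive probability, any two columns that disagree on $\mu$-mass more than $\delta$ also disagree on the sample. The $r$ disks divide the points into $O(r^2)$ classes. The same holds for lines, since meeting a disk is a quadratic inequality in a line's two parameters. Replace each column by a representative column of its class. $\square$

The next lemma lets the object representing a trajectory depend on the shape.

**Lemma 3.3.** *Suppose each row $x$ assigns a label $\omega_x(t)$ to each column $t$, and $M(x,t)=G(x,t,\omega_x(t))$ for a $0/1$ function $G$. Assume:*

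1. *On any $r\ge1$ columns, the label vectors have at most $\Lambda r^2$ distinct restrictions, where $1\le\Lambda\le2^{O(\lambda)}$.*
2. *For each label vector $\omega$ that occurs, the matrix $G_\omega(x,t)=G(x,t,\omega(t))$ has width $\kappa$.*

*Then $M$ has width $O(\kappa\Lambda\lambda^7)$.*

*Proof.* Put $J=\lfloor\log_2m\rfloor+1$. For $0\le j\le J$, let $\Omega_j$ be a maximal set of label vectors with pairwise Hamming distances above $m/2^j$. Then $|\Omega_0|=1$, and $\Omega_J$ contains all the label vectors, of which there are at most $\Lambda m^2$. With positive probability, $O(2^j\lambda)$ random columns distinguish all members of $\Omega_j$. Hence $|\Omega_j|=O(\Lambda4^j\lambda^2)$.

Give each $\omega\in\Omega_j$, $j\ge1$, a parent $\omega'\in\Omega_{j-1}$ at distance at most $m/2^{j-1}$. Each row $x$ then has a chain of ancestors, starting from $\omega_x\in\Omega_J$. Row $x$ of $M$ telescopes into the root term and the differences $G_\omega-G_{\omega'}$ along this chain.

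Each difference gives two blocks. Their rows are those whose chain passes through $\omega$ at level $j$, and their columns are those where $\omega$ and $\omega'$ differ. The cost is $O(\Lambda\lambda^3)$ and the overlap is $2J+1$. Apply Lemma 3.1. $\square$

A *corner test* asks whether a specified corner of a rectangle lies in a specified halfplane. Tests with a constant answer are allowed.

**Lemma 3.4.** *If the rows are rectangles and each column is a conjunction of $O(1)$ corner tests, the matrix has width $\lambda^{O(1)}$.*

*Proof.* Pad with always-true tests so that the $i$th test concerns the same corner in every column. Induct on the number of tests, using the outcome of the last test as the label in Lemma 3.3. Any $r$ halfplanes give $O(r^2)$ outcome patterns. Fixing the labels removes one test and sets some columns to zero. $\square$

## 4 Reductions for the Full Model

### 4.1 Disks on Waypoints

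Map the disk with center $c$ and radius $r$ to $x=(c,\,r^2-\|c\|^2)\in\mathbb R^3$. It contains a point $p$ exactly when $x_3\ge\|p\|^2-2\langle c,p\rangle$. The rows become a finite set $X\subset\mathbb R^3$, and the disks that miss $t$ form an intersection of at most $k$ halfspaces.

Take a tetrahedron $\Delta_0$ whose interior contains $X$ and meets each of these intersections. Let $K_t$ be the closure of the intersection for $t$, clipped to $\Delta_0$.

**Subdivisions that lines rarely cross.** We use two forms of the Dobkin–Kirkpatrick hierarchy [7]; see also [3]. A point is *beyond* a facet if it lies strictly on the outer side of the facet's plane.

**Lemma 4.1.**

*(a) Let $K$ be a full-dimensional intersection of $\Delta_0$ with $n$ halfspaces. Then $\Delta_0$ splits into $K$ and $O(n)$ convex polytopes with $O(1)$ facets each.*

*(b) A convex $3$-polytope with $n$ vertices splits into $O(n)$ tetrahedra.*

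*In both cases, every line meets the interiors of $O(\log 2n)$ pieces.*

*Proof.* We use the standard fact that the vertices of a polytope in an open halfspace induce a connected subgraph. Dually, the facets that a point is beyond are connected under adjacency.

(a) Discard redundant halfspaces among the $n$. By planarity, a constant fraction of the facets not on $\partial\Delta_0$ form a set $I$ of pairwise nonadjacent facets with $O(1)$ neighbors each. Drop their halfspaces to obtain $K'\subseteq\Delta_0$.

By connectivity, a point of $K'$ is beyond at most one facet of $K$. So $K'\setminus K$ is a disjoint union of caps, one for each $F\in I$. Again by connectivity, this cap is cut from $\Delta_0$ by the planes of $F$ and its neighbors. If a line meets a cap, then an endpoint of its intersection with $K'$ lies in that cap. Thus it meets at most two caps. Repeat with $K'$, and remove the last $O(1)$ halfspaces one at a time.

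(b) Call the polytope $P$, and fix four affinely independent vertices. Among the others, choose a constant fraction that are pairwise nonadjacent and have degree $O(1)$. Remove them, and let $P'$ be the hull of the rest.

By connectivity, at most one vertex $u$ of $P$ is beyond any given facet $F$ of $P'$. If there is one, every vertex of $F$ has an edge of $P$ leading beyond $F$, so it is a neighbor of $u$. Also, the part of $P$ beyond $F$ lies in $\mathrm{conv}(P'\cup\{u\})$.

Hence $P\setminus P'$ is the disjoint union of the sets $\mathrm{conv}(P'\cup\{u\})\setminus P'$, and each splits into $O(1)$ tetrahedra. A line meeting one of these sets has an endpoint of its intersection with $P$ in that set. So it meets at most two. Repeat with $P'$. $\square$

To *shrink* a polytope, move its facet planes slightly inward and perturb them generically, so that no point of $X$ changes side. If necessary, first move the points of $X$ off these planes without crossing any plane used earlier. Shrinking keeps all facet planes in general position.

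Apply Lemma 4.1(a) to each $K_t$ and shrink the pieces. Call the results the *tiles* of $t$, and continue to write $K_t$ for its shrunken copy. The tiles of $t$ are disjoint, cover $X$, and have $O(k)$ edges in total. Every line meets $O(\lambda)$ of them.

Call $t$ *active* in a tetrahedron if an edge of one of its tiles meets the tetrahedron.

**Lemma 4.2.** *If $t$ is not active in $\Delta$, then on the points of $X$ interior to $\Delta$, its column is either all ones or a sum of at most four columns of single waypoints.*

*Proof.* If $K_t$ misses the interior of $\Delta$, the column is all ones. Otherwise, an interior point of $\Delta$ is outside $K_t$ exactly when it is beyond a facet $F$ of $K_t$ that meets $\Delta$. Since the edges of $F$ miss $\Delta$, the facet contains the whole section of $\Delta$ by its plane.

No point $y\in\Delta$ is beyond two such facets $F,F'$. If it were, the segment from a point of $F'\cap\Delta$ to $y$ would cross $F$ at a point beyond $F'$, contradicting $F\subseteq K_t$. Each such facet has a vertex of $\Delta$ beyond it, so there are at most four. Finally, each facet either splits $X$ as one waypoint does or has no point of $X$ beyond it. $\square$

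**The reduction.** We now refine $\Delta_0$ until no trajectory is active.

**Theorem 4.1.** *The hit matrix of disks on waypoint trajectories is a sum of blocks with cost $k\lambda^{O(1)}$ and overlap $O(\lambda)$. Each block is all ones or is the hit matrix of disks on single points.*

*Proof.* Let $\rho=\Theta(\lambda)$ be fixed below, and put $n_j=m/\rho^j$. We build a tree of tetrahedra with root $\Delta_0$. The tetrahedra at level $j$ are disjoint, and each has at most $n_j$ active trajectories. A tetrahedron with no active trajectory is a leaf, so the depth is $O(\lambda)$.

For a tetrahedron $\Delta$, let

- $n_\Delta$ be its number of active trajectories;
- $e_\Delta$ be the number of tile edges meeting it;
- $c_\Delta$ be the number of points in it where a tile edge of one trajectory crosses a tile facet of another.

Let $E_j$ be the sum of $e_\Delta$ over level $j$. There are $O(mk)$ edges, and each crosses $O(m\lambda)$ facets. So $E_0=O(mk)$, and on every level
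$$\sum_\Delta c_\Delta=O(m^2k\lambda).\tag{1}$$

*Refining a tetrahedron.* Let $\Delta$ be a non-leaf at level $j$. Sample its active trajectories independently with probability $\theta_j=\min\{1,C_0\lambda/n_{j+1}\}$, for a large constant $C_0$. Each of the following fails with probability at most $1/5$.

1. Every tetrahedron inside $\Delta$ with more than $n_{j+1}$ active trajectories has a sampled active trajectory.
2. At most $5\theta_jn_j=O(\lambda^2)$ trajectories are sampled.
3. At most $5\theta_je_\Delta$ edges of sampled trajectories meet $\Delta$.
4. At most $5\theta_jc_\Delta$ of the crossings in $\Delta$ involve a facet of a sampled trajectory.

For the first, take a union bound over the $2^{O(\lambda)}$ possible active sets given by Warren's theorem. The others follow from Markov's inequality. Fix a sample with all four properties.

A *cell* is a nonempty intersection of $\Delta$ with one tile of each sampled trajectory. The cells are disjoint convex polytopes that cover $X\cap\Delta$. Split each cell by Lemma 4.1(b) and shrink the tetrahedra. These are the children of $\Delta$. They meet no edge of a sampled trajectory, so each has at most $n_{j+1}$ active trajectories.

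*Counting edges.* The crossings with sampled facets cut an edge, within $\Delta$, into pieces. Each piece meets the interior of at most one cell, and hence meets at most $C_1\lambda$ children, for an absolute constant $C_1\ge1$. By property 4 and (1),
$$E_{j+1}\le C_1\lambda\Bigl(E_j+5\theta_j\sum_\Delta c_\Delta\Bigr)\le C_1\lambda E_j+O(\lambda^3\rho^{j+1}mk).$$
Set $\rho=2C_1\lambda$. Induction gives $E_j=O(\lambda^3\rho^jmk)$, that is,
$$n_jE_j=O(\lambda^3km^2).\tag{2}$$

*Counting children.* Every line meets at most $\sigma=O(\lambda^3)$ sampled tiles. Consider the facets of $\Delta$ and of the sampled tiles. A *seam* is a nonempty intersection of $\Delta$ with two of these facets. By general position, a seam is a segment, it meets other facets in $O(\sigma)$ points, and each such point lies on three seams.

There are three types of seam.

- Both facets belong to one polytope. There are at most $6+5\theta_je_\Delta$ of these.
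- One facet belongs to $\Delta$ and one to a tile. Such a seam ends on a seam of the first type.
- The facets belong to different tiles. Such a seam ends on a seam of the first or second type.

So there are $O(\sigma^2(1+\theta_je_\Delta))$ seams. Every cell vertex is a point where a seam meets a third facet. Therefore $\Delta$ has $O(\sigma^3(1+\theta_je_\Delta))$ children.

*The blocks.* For each child $\Delta'$ of $\Delta$, take the submatrix with rows $X\cap\Delta'$ and with columns the trajectories active in $\Delta$ but not in $\Delta'$. Every trajectory is active at the root and none is active at a leaf. Hence these submatrices partition $M$, and each row lies in $O(\lambda)$ of them. By Lemma 4.2, each is a sum of at most five blocks of the required kinds.

We have $n_\Delta\le\min\{n_j,e_\Delta\}$ and $\theta_jn_j=O(\lambda^2)$. By (2), the blocks arising from level $j$ therefore satisfy
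$$\sum|B|^2\le\lambda^{O(1)}\sum_\Delta n_\Delta^2(1+\theta_je_\Delta)\le\lambda^{O(1)}n_jE_j\le\lambda^{O(1)}km^2 .$$
Summing over the levels completes the proof. $\square$

With Lemmas 3.1 and 3.2, this proves the first case of Theorem 2.2.

### 4.2 Disks on Polygonal Trajectories

Given a disk, find the point of $t$ nearest to its center. If this point is a vertex, use it as the label. Otherwise use the line supporting the edge that contains it. The disk meets $t$ exactly when it meets the label.

The label is determined by the Voronoi diagram of the vertices and open edges of $t$, which consists of $O(k)$ straight and parabolic arcs. We may assume that no center lies on an arc. The overlay of $r$ diagrams has $O(k^2r^2)$ faces. Lemmas 3.2 and 3.3 now give width $k^2\lambda^{O(1)}$.

### 4.3 Rectangles

Identify $[x_1,x_2]\times[y_1,y_2]$ with a point of $\mathbb R^4$. Assume that the vertices have distinct coordinates and the rectangles are generic. A rectangle is *wide* for $t$ if $[x_1,x_2]$ contains the $x$-coordinate of a vertex of $t$. Otherwise it is *narrow*.

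**Lemma 4.3.** *For each $t$ there are $O(k^2)$ disjoint boxes in $\mathbb R^4$, each with $O(1)$ corner tests, such that a rectangle is wide for $t$ and misses $t$ exactly when it lies in a box and passes its tests. If $t$ has no edges, no tests are needed.*

*Proof.* Build a balanced search tree on the vertices by $x$-coordinate. The node storing $p$ has an open vertical slab containing the $n_p$ vertices of its subtree, and $\sum_pn_p^2=O(k^2)$. Each wide rectangle has a unique node $p$ such that the rectangle lies in its slab and crosses the vertical line through $p$.

On this line, mark in red its $O(k)$ points of $t$. Mark in blue the heights of the $n_p$ vertices. The marks divide the line into open gaps. If the rectangle misses $t$, then $y_1$ and $y_2$ lie in gaps $g_1,g_2$ with no red mark between them. There are $O(k+n_p^2)$ such pairs. So the triples $(p,g_1,g_2)$ define $O(k^2)$ disjoint boxes.

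Fix a triple. The part of the rectangle between the two gaps has a fixed vertical extent. It misses $t$ exactly when $x_1$ exceeds one threshold and $x_2$ is below another. Absorb these conditions into the box.

Each remaining part lies in the open region $W$ of the slab with heights in $g_i$, which we clip to a large square. This region contains no vertex, so the edges cross it as disjoint chords. None meets the gap $g_i$ on the vertical line.

The face of $W$ containing this gap is convex. It is bounded by at most four chords, since they cut off disjoint parts of $W$, each with its own corner of $W$. The part of the rectangle in $W$ misses $t$ exactly when its corners lie on the correct sides of these chords. Each of these corners is a corner of the rectangle or has a fixed height. In either case the condition is a corner test. $\square$

Build a balanced interval tree on each axis, using the box boundaries of all trajectories. A *canonical box* is a product of four tree intervals. Each box is a disjoint union of $O(\lambda^4)$ canonical boxes, and each rectangle lies in $O(\lambda^4)$ canonical boxes. If $B_Q$ is the set of trajectories that use the canonical box $Q$, then
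$$\sum_Q|B_Q|=O(mk^2\lambda^4).\tag{3}$$

**Waypoints.** Narrow rectangles always miss $t$. They form at most $k+1$ further boxes, which we include in (3). Then $1-M=LR$, where $L(x,Q)$ indicates $x\in Q$ and $R(Q,t)$ indicates $t\in B_Q$.

Scale row $x$ by $\sqrt{\mu(x)}$ and each column $t$ by $m^{-1/2}$. The two factors then have Frobenius norms $O(\lambda^2)$ and $O(k\lambda^2)$. So the singular values of the scaled $M$ sum to at most $\nu=O(k\lambda^4)$. Keep those above $\delta/\nu$. There are at most $\nu^2/\delta$ of them, and the squares of the rest sum to at most $\delta$.

**Polygonal trajectories.** The matrix indicating "wide and misses" is a sum of blocks on $(X\cap Q)\times B_Q$. They have width $\lambda^{O(1)}$ by Lemma 3.4. Their cost is $O(k^2\lambda^4)$ by (3), since $|B_Q|\le m$. Lemma 3.1 gives width $k^2\lambda^{O(1)}$.

For "narrow and misses", draw the supporting lines of the edges of $t$ and the vertical lines through its vertices. Use as label the face containing the rectangle's lower left corner. On $r$ trajectories there are $O(k^2r^2)$ label vectors.

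The label determines the next vertex to the right and the edges directly above and below the corner, when these exist. The rectangle is narrow and misses $t$ exactly when it ends before that vertex and lies between the lines of those edges. These are $O(1)$ corner tests. Lemmas 3.3 and 3.4 again give width $k^2\lambda^{O(1)}$.

Subtract both matrices from the all-ones matrix and apply Lemma 3.1. This completes the proof of Theorem 2.2.

## 5 Trajectory Sampling

We first pass from an average guarantee to one for every vector.

**Lemma 5.1.** *Let $V\subset\mathbb R^n$ be finite. Suppose that for every distribution on $V$, some subspace of dimension at most $D$ is at mean squared distance at most $\eta$. Then some subspace of dimension at most $2D$ is at squared distance at most $2\eta$ from every $v\in V$.*

*Proof.* Apply the minimax theorem over the matrices $0\preceq Y\preceq I$ with $\operatorname{tr}Y\le D$. It gives one with $v^\top(I-Y)v\le\eta$ for all $v\in V$. Let $\Pi$ project onto its eigenvectors with eigenvalue at least $1/2$. Then $\operatorname{rank}\Pi\le2D$ and $I-\Pi\preceq2(I-Y)$. $\square$

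**Colorings.** We use the partial coloring theorem of Lovett and Meka [13]. Let $v_j\in\mathbb R^n$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le n/16$. Then for every $z_0\in[-1,1]^n$ there is $z\in[-1,1]^n$, with at least $n/2$ coordinates equal to $\pm1$, such that $|\langle z-z_0,v_j\rangle|\le c_j\|v_j\|$ for all $j$.

In the three cases of Theorem 2.2, respectively, put
$$\psi(n)=(kn)^{1/4},\qquad \psi(n)=k,\qquad \psi(n)=(k^2n)^{1/4}.$$

**Lemma 5.2.**

*(a) Any $m$ trajectories have signs $z_t$ such that $|\sum_tz_tM(C,t)|\le\psi(m)\lambda^{O(1)}$ for every shape $C$.*

*(b) Any $q$ shapes have signs $z_i$ such that $|\sum_iz_iM(C_i,t)|\le\sqrt k\,\psi(q)\log^{O(1)}(4qk)$ for every possible trajectory $t$.*

*Proof.* (a) Start from $z=0$, and suppose $n\ge64$ coordinates are not yet $\pm1$. Apply Theorem 2.2 to these columns, choosing $\delta$ so that the rank bound is $n/64$. Then $\delta n\le\psi(n)^2\lambda^{O(1)}$. By Lemma 5.1, all rows lie within distance $\psi(n)\lambda^{O(1)}$ of a subspace of dimension at most $n/32$.

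Apply partial coloring with $c_j=0$ on a basis of this subspace. Use $c_j=O(\sqrt\lambda)$ on the components of the $2^{O(\lambda)}$ rows orthogonal to it. Every row sum changes by at most $\psi(n)\lambda^{O(1)}$. After $O(\lambda)$ rounds fewer than $64$ coordinates remain, and we round them arbitrarily.

(b) Now the vectors are all possible columns, restricted to the $n$ uncolored shapes. Given a distribution on them, let $\Sigma=\mathbb E\,vv^\top$. By a second moment bound, some multiset of $n^3$ trajectories has an empirical matrix $\hat\Sigma$ with $\|\Sigma-\hat\Sigma\|_F\le n^{-1/2}$.

Every orthogonal projection has Frobenius norm at most $\sqrt n$. So passing to this multiset changes the mean squared distance to any subspace by at most $1$. Apply Theorem 2.2 to the multiset, with $\mu$ uniform, and take the column space of $\tilde M$. This verifies the hypothesis of Lemma 5.1 with $D=n/64$ and $\eta=\psi(n)^2\log^{O(1)}(nk)$.

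Continue as in (a). There are $q^{O(k)}$ vectors, so we take $c_j=O(\sqrt{k\log q})$. $\square$

**Coresets.** Start with a random $\varepsilon/2$-coreset whose size is a power of two and is $O(\varepsilon^{-2}\log2k)$. We use the standard halving procedure [17].

Color the current $n$ trajectories by Lemma 5.2(a). Some shape meets all of them, so the two classes differ in size by at most the discrepancy. Recolor to make them equal, and keep one class. This changes every $f(C)$ by at most $(\psi(n)/n)\log^{O(1)}(k/\varepsilon)$.

These error bounds increase geometrically. We can therefore continue as long as $\psi(n)/n\le\varepsilon/\log^{c}(k/\varepsilon)$, for a suitable constant $c$. Solving for $n$ gives $\tilde O(k^{1/3}\varepsilon^{-4/3})$, $\tilde O(k/\varepsilon)$ and $\tilde O(k^{2/3}\varepsilon^{-4/3})$. The initial sample gives the other term in each minimum.

After the initial sample is drawn, the construction takes randomized time polynomial in $k/\varepsilon$. Lemma 5.1 is a semidefinite program on the list of distinct rows, and [13] is algorithmic. The decompositions of Section 4 are needed only in the analysis.

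**Sketches.** Shapes $C_1,\dots,C_q$ are *$\gamma$-shattered* if there are thresholds $a_i$ such that, for each sign vector $z$, some $T$ has $z_i(f_T(C_i)-a_i)\ge\gamma$ for all $i$. Take $z$ from Lemma 5.2(b), and let $T$ and $T'$ realize $z$ and $-z$. Then
$$2\gamma q\le\sum_iz_i\bigl(f_T(C_i)-f_{T'}(C_i)\bigr)\le\sqrt k\,\psi(q)\log^{O(1)}(4qk).$$
For $\gamma=\varepsilon/4$, this bounds $q$ by $\tilde O(k\varepsilon^{-4/3})$, $\tilde O(k^{3/2}/\varepsilon)$ and $\tilde O(k^{4/3}\varepsilon^{-4/3})$ in the three cases.

We now use a theorem of Alon et al. [5]. Suppose a class of $[0,1]$-valued functions on $N$ points $\varepsilon/4$-shatters at most $d\ge1$ points. Then it has a sup-norm $\varepsilon$-cover of size $2^{O(d\log^2(N/\varepsilon))}$.

Grid segments distinguish only $N=U^{O(1)}$ shapes. The sketch is the index of a cover element near $f_T$. Alternatively, storing a random sample takes $\tilde O(k\varepsilon^{-2})$ bits. This proves all upper bounds in Theorem 2.1.

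## 6 Lower Bounds

Call real weights $w$ on trajectories *$\varepsilon$-balanced* if $|\sum_tw_tM(C,t)|\le\varepsilon$ for every shape $C$. We use two observations.

- Suppose $m$ trajectories have a weighted $\varepsilon$-coreset with at most $m/2$ members. Subtracting its weights from the uniform weights gives an $\varepsilon$-balanced $w$ with $\|w\|^2\ge1/(2m)$.
- If two data sets share a sketch, the difference of their distributions is $2\varepsilon$-balanced.

Below, $g\le k/8$ and $p$ are powers of two, and $H$ is a $g\times g$ Hadamard matrix. The constants in each parameter choice are taken suitably small.

We also use the Gilbert–Varshamov bound. It gives $2^{\Omega(p^2)}$ subsets of $\{0,\dots,p-1\}^2$, called *codewords*, whose pairwise symmetric differences have size at least $p^2/4$. All our constructions fit, after scaling and translation, on a grid of size polynomial in $k/\varepsilon$.

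**Lemma 6.1.** *For $0\le a,b<p$, let $\chi_{ab}(x,y)$ indicate that $y-(ax+b)/p$ is within $\tau_a$ of an integer, where $\frac1{24p}\le\tau_a\le\frac1{12p}$. Then for all real $u_{ab}$,*
$$\int_{[0,1]^2}\Bigl(\sum_{a,b}u_{ab}\chi_{ab}\Bigr)^2\ge\frac{\|u\|^2}{1152\,p}.$$

*Proof.* Put $\hat u_a(j)=\sum_bu_{ab}e^{-2\pi ijb/p}$. For $j\neq0$, the $j$th Fourier coefficient of the sum, as a function of $y$, is
$$\sum_a\frac{\sin(2\pi j\tau_a)}{\pi j}\,\hat u_a(j)\,e^{-2\pi ijax/p}.$$
Let $2p\le j<3p$. Then $2\pi j\tau_a\le\pi/2$, so each displayed fraction is at least $1/(24p)$. The frequencies $ja/p$ are at least $2$ apart.

For frequencies $\beta_a$ at least $s$ apart, Montgomery and Vaughan [18] prove
$$\int_0^1\Bigl|\sum_ac_ae^{2\pi i\beta_ax}\Bigr|^2dx\ge(1-1/s)\sum_a|c_a|^2 .$$
Apply this with $s=2$ and sum over the $p$ values of $j$. Since $\sum_j|\hat u_a(j)|^2=p\sum_bu_{ab}^2$, Bessel's inequality gives the lower bound $\frac12(24p)^{-2}p\|u\|^2$. $\square$

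**Halfplanes, and disks on waypoints.** For $i\ge0$, *cluster $i$* consists of the points
$$P^i_{ab}=\Bigl(i+\frac{a}{10p},\ \ i^2+\frac{ia}{5p}+\frac{b}{100p}\Bigr),\qquad 0\le a,b<p.$$
For $x\in[0,1]$ and $|z|\le4$, consider the halfplane of points $(\xi,\eta)$ with
$$\eta\le i^2+(2i-x/10)(\xi-i)+z/100.$$
It contains $P^i_{ab}$ exactly when $(ax+b)/p\le z$. It contains no point of another cluster $i'$, because $d^2-d/5>d/10+0.04$ for $d=|i-i'|\ge1$.

On $[0,1]^2$, the integer in the definition of $\chi_{ab}$ lies in $\{-2,-1,0,1\}$. So, with all $\tau_a=1/(24p)$, the value $\chi_{ab}(x,y)$ is a signed sum of eight such halfplane indicators at $P^i_{ab}$. The halfplanes do not depend on $(a,b)$.

Our trajectories have at most one point in each cluster. Let $u^i_{ab}$ be the total weight of those containing $P^i_{ab}$. By Lemma 6.1, any $2\varepsilon$-balanced weights satisfy
$$\|u^i\|^2=O(\varepsilon^2p)\quad\text{for every }i.\tag{4}$$

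*Coresets.* Index $2g$ clusters by pairs $(i,\pm)$. Trajectory $(a,b,j)$ has the point $(a,b)$ of cluster $(i,H_{ij})$ for each $i$. There are $m=gp^2$ trajectories. Orthogonality of $H$ and (4) give
$$g\|w\|^2=\sum_i\|u^{i,+}-u^{i,-}\|^2=O(g\varepsilon^2p).$$
So a coreset of size $m/2$ requires $gp^3\varepsilon^2=\Omega(1)$. Choose $g=\Theta(\min\{k,\varepsilon^{-2}\})$ and $p=\Theta((g\varepsilon^2)^{-1/3})$ to violate this. Then $m=\Theta(g^{1/3}\varepsilon^{-4/3})$.

*Sketches.* Choose codewords $Z_1,\dots,Z_{k-1}$. Trajectory $(a,b)$ consists of the origin and the points $P^i_{ab}$ with $(a,b)\in Z_i$. For two different choices, the difference of the distributions has $\|u^i\|\ge1/(2p)$ for some $i$. This violates (4) for $p=\Theta(\varepsilon^{-2/3})$. All choices thus need different sketches, which takes $\Omega(kp^2)=\Omega(k\varepsilon^{-4/3})$ bits.

Replacing the halfplanes by large disks gives the same bounds for disks on waypoints. Joining the waypoints from left to right gives them for halfplanes on polygonal trajectories.

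**Disks and rectangles on polygonal trajectories.** Let $\Gamma_{ab}$ be the union of the four segments
$$y=(ax+b)/p+n,\qquad -1\le x\le2,\qquad n\in\{-2,-1,0,1\}.$$
Center a disk of radius $1/(24p)$, or a square with that half-side, at $(x,y)\in[0,1]^2$. It meets $\Gamma_{ab}$ exactly when $\chi_{ab}(x,y)=1$. Here $24p\tau_a$ equals $\sqrt{1+(a/p)^2}$ for the disk and $1+a/p$ for the square. For each $a$, the shape meets at most one $\Gamma_{ab}$.

Each trajectory will consist of at most $k/8$ sets $\Gamma_{ab}$ with a common $a$. Join its parallel segments alternately at $x=-1$ and $x=2$. The result is a simple polyline with at most $k$ vertices, and its column is the sum of its functions $\chi_{ab}$.

Let $u_{ab}$ be the total weight of the trajectories containing $\Gamma_{ab}$. By Lemma 6.1, any $2\varepsilon$-balanced weights satisfy
$$\|u\|^2=O(\varepsilon^2p).\tag{5}$$

*Coresets.* Suppose $2g\le p$. For each $a$, divide the offsets $b$ into groups of $2g$, indexed by $(i,\pm)$. Each group has $g$ trajectories, and the $j$th uses the offsets $(i,H_{ij})$. Then $m=p^2/2$, and orthogonality gives $\|u\|^2\ge g\|w\|^2/2$.

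So a coreset of size $m/2$ requires $g=O(\varepsilon^2p^3)$. Choose $g=\Theta(\min\{k,1/\varepsilon\})$ and $p=\Theta((g/\varepsilon^2)^{1/3})$, with $p\ge2g$, to violate this. Then $m=\Theta(g^{2/3}\varepsilon^{-4/3})$.

*Sketches.* Use groups of $g\le p$ offsets, with one trajectory per group. It contains those $\Gamma_{ab}$ of its group that belong to a chosen codeword. There are $p^2/g$ trajectories, so different codewords give $\|u\|\ge g/(2p)$. This violates (5) for $g=\Theta(\min\{k,\varepsilon^{-2}\})$ and $p=\Theta((g/\varepsilon)^{2/3})$, which can be chosen with $p\ge g$.

Stack $\lfloor k/(8g)\rfloor$ copies at vertical spacing $10$, each with its own codeword. Each trajectory joins its segments from all copies. If it has none, replace it by a distant point. Different choices need different sketches, which takes $\Omega(kp^2/g)=\Omega(kg^{1/3}\varepsilon^{-4/3})$ bits.

**Rectangles on waypoints.** Let $g'\le g$. A *gadget* has $2g$ positions $A_{i,\pm}$ on the line $x+y=1$ in the positive quadrant. It also has $2g'$ positions $A'_{i',\pm}$ on $x+y=-1$ in the negative quadrant. The rectangle with opposite corners $A_{i,s}$ and $A'_{i',s'}$ contains no other position.

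Sign vectors $\xi,\xi'$ define the trajectory with waypoints $A_{i,\xi_i}$ and $A'_{i',\xi'_{i'}}$. For fixed $i,i'$, exactly one of the four rectangles misses it, namely the one with $(s,s')=(-\xi_i,-\xi'_{i'})$. The sum of the four hit indicators, with signs $ss'$, is therefore $-\xi_i\xi'_{i'}$.

Place $n$ gadgets far apart. For $2\varepsilon$-balanced weights, summing over the trajectories of any one gadget,
$$\text{every entry of }\ \sum_tw_t\,\xi(t)\,\xi'(t)^\top\ \text{ is at most }8\varepsilon\text{ in absolute value.}\tag{6}$$

*Coresets.* Take $g'=g$, and use all pairs of columns of $H$ in each gadget. Then $m=ng^2$. Orthogonality and (6) give $\|w\|^2\le64n\varepsilon^2$. So a coreset of size $m/2$ requires $ng\varepsilon=\Omega(1)$. Choose $g=\Theta(\min\{k,1/\varepsilon\})$ and $n=\Theta(1/(g\varepsilon))$ to violate this. Then $m=\Theta(g/\varepsilon)$.

*Sketches.* For any $g\times g'$ matrix $W$ with rows $W_i$, Khintchine's inequality gives
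$$\max_{\xi,\xi'}\xi^\top W\xi'\ \ge\ \mathbb E_{\xi'}\sum_i|\langle W_i,\xi'\rangle|\ \ge\ \sum_i\frac{\|W_i\|}{\sqrt3}\ \ge\ \frac{\sum_{i,i'}|W_{ii'}|}{\sqrt{3g'}}.$$
By separation, the convex hull of the matrices $\xi\xi'^\top$ contains $Z/\sqrt{3g'}$ for every sign matrix $Z$.

Choose one sign matrix for each gadget, realize it in this way, and give each gadget mass $1/n$. Finite multisets approximate these distributions arbitrarily well. Two choices differ by $2/(n\sqrt{3g'})$ in some entry. This violates (6) for $g=\Theta(k)$, $g'=\Theta(\min\{k,\varepsilon^{-2}\})$ and $n=\Theta(1/(\varepsilon\sqrt{g'}))$. A sketch therefore needs $\Omega(ngg')=\Omega(k\sqrt{g'}/\varepsilon)$ bits.

This completes the proof of Theorem 2.1.

## 7 Previous and Related Work

For points, the exponent $4/3$ is due to Matoušek, Welzl and Wernisch [17]. Matoušek [15] gave the sharp upper bound for halfplanes, matching the lower bound of Alexander [4]. Wei and Yi [22] studied the bit complexity of approximate rectangle counting. Applied to trajectories, the shatter function method of [15, 17] gives the right power of $\varepsilon$ for halfplanes, but only $\varepsilon^{-3/2}$ for disks.

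The closest earlier result for objects with $k$ points is by Abdullah, Daruki and Phillips [1]. They obtain coresets of size $\tilde O(k^{13/2}/\varepsilon)$ for planar rectangles, for a counting problem on uncertain points that includes the waypoint model. We know of no earlier bounds for the full model that are tight throughout the range of $k$ and $\varepsilon$.

The rectangle gadget in Section 6 is the one used by Kaplan et al. [9] to relate colored counting to matrix multiplication. Decomposing empty rectangles into $O(k^2)$ boxes, for point sets, is also in their work. For $k\ge\varepsilon^{-2}$, the gadget combined with known bounds for pairwise intersection sizes [20, 12] already gives the $\Omega(k\varepsilon^{-2})$ sketch bound for rectangles.

Several of our tools have earlier sources. Lemma 3.3 adapts chaining as used in [15], and Lemma 3.4 is an analogue of multilevel range searching. Bounding discrepancy through matrix factorizations follows [16]. Afshani, Nekrich and Staals [2] overlay Dobkin–Kirkpatrick hierarchies for iterated search. The recurrence leading to (2) avoids a loss at every level in the manner of Chazelle's hierarchical cuttings [6].

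## 8 Conclusion

We have determined the coreset and sketch sizes of the full model for halfplanes, disks and rectangles, up to polylogarithmic factors. The bounds identify the range of $k$ in which random sampling can be improved, and they give the price of keeping segments instead of waypoints.

These results concern size. The coreset construction is polynomial in $k/\varepsilon$ but is not near-linear, and the optimal sketches come without an efficient encoder or decoder. Making both fast is the main remaining problem. Our lower bounds also use exact intersections, so smaller summaries may exist when a spatial tolerance is allowed, as in [14].
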